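\documentclass[reqno]{amsart}
\usepackage{mathtools,amssymb}

\def\R{{\mathbb R}}
\def\cL{{\mathcal L}}
\def\cV{{\mathcal V}}
\def\CostN{{\mathcal C}_{\mathcal N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}

\begin{document}

\title[Convex classes can force overparametrization]
{Convex classes can force overparametrization in Deep Learning networks of constant width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Chen and Mu\~noz Ewald showed that a ReLU network of width $Q$ attains zero $\cL^2$ cost on $Q$ well separated clusters in $\R^Q$, at a depth independent of the number $N$ of training inputs. We determine what remains of this if the classes are only assumed to have pairwise disjoint convex hulls. For $Q\leq4$, bounded depth still suffices. For every $Q\geq5$, the depth needed in the worst case is of order $N/Q^2$, as it is for arbitrary labels: we construct training sets on which every network of width $Q$ with $o(N)$ parameters misclassifies a fixed fraction of the inputs. One more neuron per layer brings the depth down to $O(Q^2)$. For inputs and hidden layers of dimension $M\geq Q$, the depth is bounded uniformly in $N$ if and only if $M>\binom{Q-1}{2}$. Moreover, for fixed separating hyperplanes and margin $\gamma$, we construct global minimizers with $O(\log\frac1\gamma)$ layers, and show that this order is optimal.
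\end{abstract}

\maketitle

\section{Introduction}

A Deep Learning (DL) network with far fewer parameters than training inputs can be expected to reach zero cost only if the data have some structure. Chen and Mu\~noz Ewald \cite{CE1} identified one such structure. For $Q$ classes in $\R^Q$ that are confined to small, well separated balls, they constructed global minimizers of the $\cL^2$ cost with $Q$ hidden ReLU layers of width $Q$, whatever the number $N$ of inputs. Each layer acts on input space as a {\em truncation map} which sends one class to a point. They left less structured inputs open, and in \cite{CE2} extended the construction to inputs and layers of dimension $M\geq Q$, and to classes that can be split off one after another by hyperplanes.

Our goal is to find out how far these hypotheses can be relaxed. In both works, any two classes are separated by a hyperplane. This weaker condition, which is the one used in one-versus-one classification, already describes the labels by $O(Q^2M)$ real numbers. It is therefore natural to expect that it suffices for zero cost at a depth independent of $N$.

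We prove that this is true if $M>\binom{Q-1}{2}$, and false otherwise. In the second case, networks of width $M$ may need a number of parameters proportional to $N$, which is the order needed to memorize arbitrary labels. In the setting $M=Q$ of \cite{CE1}, the transition lies between four and five classes, and for $Q\geq5$ we determine the worst case depth up to absolute constants. The obstruction disappears at width $M+1$. We also find the optimal dependence of the depth on the margin.

The mechanism is the following. Once a neuron truncates a region of input space, the network is constant along some direction in that region. We arrange $Q$ convex cones around the origin so that every half-space through the origin meets interfaces whose normals span $\R^M$. A neuron that cuts far towards the origin then projects two classes onto each other, and the later layers must tell their inputs apart one by one. A neuron that does not cut far advances by only one length scale. With a number of scales proportional to $N$, both options are expensive.

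The obstructions previously known at width equal to the input dimension are topological. They concern level sets \cite{HS,Jo} or linked classes \cite{RL}, and apply neither to finite sets nor to disjoint convex sets. See \cite{Ew} for the use of one extra neuron on concentric data, and \cite{VYS2} for the efficient approximation of wide networks by networks of width $O(M)$. For {\em arbitrary} labels, Sontag \cite{So} proved that $\Omega(N)$ parameters are needed, and Siegel \cite{Si} showed that exponentially small distances between the inputs suffice for this. With polynomially small distances, about $\sqrt N$ parameters are enough \cite{VYS1}. These lower bounds hold at every width, so they cannot apply to pairwise separable data. We use Siegel's counting argument on the classes that the network itself has mixed. Safran \cite{Sa} derives size lower bounds from many points, each of which must lie on the hyperplane of a neuron, whereas we use a single point at many scales. We are not aware of an earlier lower bound for pairwise separable classes that grows with $N$.

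\section{Definition of the Model and Main Results}

We mostly keep the notation of \cite{CE1}. Throughout, $M\geq Q\geq2$, and the output vectors form an invertible matrix $Y=[y_1,\dots,y_Q]\in\R^{Q\times Q}$. We write $e_j$ for the standard basis vectors and $B_r(x)$ for closed Euclidean balls.

\subsection{Training inputs}
For $j=1,\dots,Q$, the class $X_{0,j}$ consists of $N_j\geq1$ inputs in $\R^M$, and $N=\sum_jN_j$.

\begin{definition}
A {\em separating system} $\varphi$ is a family of affine functions $\varphi_{ij}=-\varphi_{ji}$ on $\R^M$, $1\leq i\neq j\leq Q$, whose gradients $\nu_{ij}$ are unit vectors. Let
\[
	\Omega_j(\gamma):=\{x\in\R^M\,|\,\varphi_{ji}(x)\geq\gamma\ \text{ for all } i\neq j\}\,.
\]
A training set is {\em $\varphi$-separated with margin $\gamma>0$} if $X_{0,j}\subset\Omega_j(\gamma)$ for all $j$. It is {\em pairwise separable} if this holds for some $\varphi$ and $\gamma$, that is, if the convex hulls of the classes are pairwise disjoint.
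\end{definition}

\subsection{Definition of the DL network}
A network of width $d$ with $L$ hidden layers maps $x=x^{(0)}\in\R^M$ to
\[
	f(x)=W_{L+1}x^{(L)}+b_{L+1}\in\R^Q\,,\qquad
	x^{(\ell)}=\sigma(W_\ell x^{(\ell-1)}+b_\ell)\in\R^d\,,
\]
where $\sigma(a)=\max\{0,a\}$ acts on each component. We call $L$ the depth. For $d=M$, the numbers of hidden neurons and of parameters are
\[
	T=LM\,,\qquad P=(LM+Q)(M+1)\,.
\]
The cost is
\[
	\CostN:=\Big(\sum_{j=1}^Q\frac1{N_j}\sum_{x\in X_{0,j}}|f(x)-y_j|^2\Big)^{1/2}\,.
\]
Let $F:=Y^{-1}f$. An input $x\in X_{0,j}$ is {\em misclassified} if $F_j(x)\leq F_i(x)$ for some $i\neq j$. In this case $|F(x)-e_j|^2\geq\frac12$, so that
\begin{equation}\label{eq-cost}
	\CostN^2\geq\frac{\#\{\text{misclassified inputs}\}}{2N\|Y^{-1}\|_{op}^2}\,.
\end{equation}
The truncation map of \cite{CE1} is $\tau_{W,b}(x)=W^{-1}(\sigma(Wx+b)-b)$, for $W\in GL(M)$. A composition of $L$ such maps, followed by an affine map, is a network of width $M$ and depth $L$.

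\subsection{Main results}
Our lower bound allows singular weight matrices. Our constructions only use weight matrices of full rank, as required in \cite{CE1}.

\begin{theorem}\label{thm-lower}
Let $Q\leq M\leq\binom{Q-1}{2}$. There are a separating system $\varphi$ and constants $c,C>0$, depending only on $Q$ and $M$, with the following property. For every $N\geq Q$, there is a training set of $N$ inputs in $B_1(0)$, $\varphi$-separated with margin $e^{-CN}$ and with linearly independent class means, on which every network of width $M$ misclassifies at least
\[
	cN-4P
\]
inputs. If $M=Q$, then $c$ can be chosen independent of $Q$, and $c=\frac1{12}$ is admissible for $Q\geq28$.
\end{theorem}

Thus zero cost requires $P\geq cN/4$. If $P\leq cN/8$, then \eqref{eq-cost} gives $\CostN\geq\sqrt c/(2\|Y^{-1}\|_{op})$ for all weights and biases.

In the proof, $\varphi_{ij}(x)$ is an arbitrarily small perturbation of $(x_i-x_j)/\sqrt2$. The classes therefore lie in small perturbations of the Voronoi cells of a regular simplex. One may add any number of inputs in tight clusters around the points $e_j/2$, since this cannot lower the number of errors. Hence any fixed positive fraction of outliers can force $P=\Omega(N)$ for otherwise clustered data, even if the outliers leave the convex hulls disjoint.

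The next theorem shows that the range of $M$, the width, and the order of growth in Theorem \ref{thm-lower} are all optimal.

\begin{theorem}\label{thm-upper}
Every pairwise separable training set admits networks with $\CostN=0$ and weight matrices of full rank, of the following sizes.
\begin{enumerate}
\item[(i)] Width $M$ and depth $L\leq4Q^2$, if $M>\binom{Q-1}{2}$.
\item[(ii)] Width $M+1$ and depth $L\leq Q(Q+1)+3$.
\item[(iii)] Width $M$ and depth $L\leq C_0(1+N/M^2)$, if $M\geq4$, where $C_0$ is an absolute constant.
\end{enumerate}
\end{theorem}

Part (iii) holds for arbitrary labels on distinct inputs, and is essentially contained in \cite{DDFHP}. Part (ii) is an application of the max-min strings of \cite{HS}.

Let $L_*(Q,M,N)$ be the least $L$ such that every pairwise separable training set of size $N$ admits a zero cost network of width $M$ and depth at most $L$. The two theorems immediately give the following.

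\begin{corollary}
$L_*(Q,M,N)$ is bounded in $N$ if $M>\binom{Q-1}{2}$, and grows linearly in $N$ otherwise. In particular, $L_*(Q,Q,N)\leq64$ for $Q\leq4$. There are absolute constants $c_1,C_1>0$ such that
\[
	c_1\frac N{Q^2}\leq L_*(Q,Q,N)\leq C_1\frac N{Q^2}
	\qquad\text{for all }Q\geq5\,,\ N\geq C_1Q^2\,.
\]
\end{corollary}

Finally, the exponentially small margin in Theorem \ref{thm-lower} cannot be avoided.

\begin{theorem}\label{thm-margin}
For every separating system $\varphi$, there is a constant $C_\varphi$ with the following property. Every training set in $B_1(0)$ that is $\varphi$-separated with margin $\gamma\leq\frac12$ admits a network of width $M$ with $\CostN=0$, weight matrices of full rank, and depth
\[
	L\leq C_\varphi\log\tfrac1\gamma\,.
\]
\end{theorem}

For the system $\varphi$ of Theorem \ref{thm-lower}, the worst case depth for $N$ inputs in $B_1(0)$ with margin $\gamma$ is therefore of order $\min\{N,\log\frac1\gamma\}$, once this minimum is large. For the lower bound, apply Theorem \ref{thm-lower} with $\min\{N,\lfloor C^{-1}\log\frac1\gamma\rfloor\}$ inputs and add further inputs. We do not estimate how $C_\varphi$ depends on $\varphi$.

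\section{Proof of Theorem \ref{thm-lower}}

We first construct the separating system. Next, we show that at most length scales, a network is constant along a direction that crosses some of the interfaces. We then place pairs of nearby inputs at random on the two sides of the interfaces.

\subsection{The separating system}

\begin{lemma}\label{lm-system}
Let $Q\leq M\leq\binom{Q-1}{2}$. There are a separating system of linear forms with $\varphi_{ji}(e_j)>0$ for all $i\neq j$, a number $\rho\in(0,\frac12)$, an integer $1\leq r\leq Q$, and points $p_1,\dots,p_n\in B_{1/2}(0)$ with associated pairs $(i_s,j_s)$, such that the following holds with $\nu_s:=\nu_{i_sj_s}$.
\begin{enumerate}
\item[(a)] $\ip{\nu_s}{p_s}=0$, and $\varphi_{i_sk},\varphi_{j_sk}\geq\rho$ on $B_\rho(p_s)$ for all $k\notin\{i_s,j_s\}$.
\item[(b)] For any unit vectors $w,v$, at least $r$ indices $s$ satisfy
\[
	\ip w{p_s}\geq2\rho\quad\text{and}\quad|\ip v{\nu_s}|\geq\rho\,.
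\]
\end{enumerate}
If $M=Q\geq28$, one can take $n=6Q$ and $r=Q$.
\end{lemma}

\begin{proof}
We say that $x\in\R^M$ has type $\{i,j\}\subset\{1,\dots,Q\}$ if $x_i=x_j>x_k$ for all other $k\leq Q$. We first find points $q_s$, of types $\{i_s,j_s\}$, with the property
\begin{equation}\label{eq-types}
	\text{for each $w\neq0$, the $q_s$ with $\ip w{q_s}>0$ have at least $M-1+r$ types.}
\end{equation}

\noindent$\bullet$ For general $M$, we take $r=1$. Consider the vectors $e_1+\dots+e_Q$, $-e_k$ for $k\leq Q$, and $\pm e_k$ for $k>Q$. They span $\R^M$ positively. Hence there is $\kappa>0$ such that every unit vector $w$ has $\ip wa\geq2\kappa$ for some $a$ in this list. For each $a$, the maximum of $a_1,\dots,a_Q$ is attained at $Q-1$ or more indices. For every pair $\{i,j\}$ of these, we include the point $a+\kappa(e_i+e_j)$, which has type $\{i,j\}$. Then \eqref{eq-types} holds because $\binom{Q-1}{2}\geq M$.

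\noindent$\bullet$ For $M=Q\geq28$, take disjoint sets $I,I'\subset\{1,\dots,Q\}$ of size $\lfloor Q/2\rfloor$. Each contains at least $(Q-1)(Q-3)/8\geq3Q$ pairs. Choose distinct pairs $\{i_s,j_s\}\subset I$ and distinct pairs $\{i'_s,j'_s\}\subset I'$ for $s=1,\dots,3Q$, and let
\[
	V_s:=\{x\in\R^Q\,|\,x_{i_s}=x_{j_s}\,,\ x_{i'_s}=x_{j'_s}\}\,.
\]
For $s\neq s'$ we have $V_s^\perp\cap V_{s'}^\perp=\{0\}$, so no proper subspace contains two of the $V_s$. Given any $Q+1$ of these spaces, go through them in order, and pick from each a vector outside the span of the earlier ones whenever possible. The vectors picked span $\R^Q$, since otherwise two of the spaces would lie in their span. It follows that for generic $(q_s)\in\prod_sV_s$, any $Q+1$ of the $q_s$ span $\R^Q$.

We choose such a tuple in the nonempty open subset of $\prod_sV_s$ where each $q_s$ has type $\{i_s,j_s\}$ and each $-q_s$ has type $\{i'_s,j'_s\}$. The $6Q$ points $\pm q_s$ have distinct types. A vector $w\neq0$ is orthogonal to at most $Q$ of the $q_s$, so at least $2Q$ of the points $\pm q_s$ have positive inner product with $w$. This gives \eqref{eq-types} with $r=Q$.

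In both cases, rescale the points to lie in $B_{1/2}(0)$. Choose unit vectors $\nu_{ij}=-\nu_{ji}$ close to $(e_i-e_j)/\sqrt2$, such that any $M$ of those with $i<j$ are linearly independent. Let $\varphi_{ij}(x):=\ip{\nu_{ij}}x$, and let $p_s$ be the orthogonal projection of $q_s$ onto $\nu_s^\perp$. If the perturbation is small, then $\varphi_{ji}(e_j)$, $\varphi_{i_sk}(p_s)$ and $\varphi_{j_sk}(p_s)$ are positive for $k\notin\{i_s,j_s\}$. By compactness of the unit sphere, \eqref{eq-types} also persists for the $p_s$ and their associated pairs.

A unit vector $v$ is orthogonal to the normals of at most $M-1$ pairs. Therefore, the $r$-th largest of the numbers $\min\{\ip w{p_s},|\ip v{\nu_s}|\}$ is positive for all unit vectors $w,v$. It is continuous in $(w,v)$, and so has a positive minimum. Hence (a) and (b) hold for small $\rho$.
\end{proof}

\subsection{A truncated direction at most scales}
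The next lemma refines the observation of \cite{HS} that a network of width $M$ loses a dimension outside the convex set on which all neurons are active.

\begin{lemma}\label{lm-scales}
Consider a network of width $M$ with $T$ hidden neurons. For all but at most $T$ integers $k\geq0$, there are unit vectors $w,v$ such that all differences $F_i-F_j$ are constant on every segment parallel to $v$ in
\begin{equation}\label{eq-cap}
	\{x\in\R^M\,|\,|x|\leq\rho^k\,,\ \ip wx\geq\rho^{k+1}\}\,.
\end{equation}
\end{lemma}

\begin{proof}
As in \cite{CE1}, let $W^{(\ell)}=W_\ell\cdots W_1$ and $b^{(\ell)}=W_\ell b^{(\ell-1)}+b_\ell$, with $b^{(0)}=0$. List the components of the affine maps $W^{(\ell)}x+b^{(\ell)}$, $\ell=1,\dots,L$, layer by layer, as $h_1,\dots,h_T$. Set $h_{T+1}:=0$, and
\[
	R_t:=\{x\,|\,h_1(x)>0,\dots,h_{t-1}(x)>0\,,\ h_t(x)\leq0\}\,.
\]
We claim that for each $t$, there is a unit vector $v_t$ such that all $F_i-F_j$ are constant on segments in $R_t$ parallel to $v_t$.

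Suppose that $t\leq T$ belongs to layer $\ell$. On $R_t$, the earlier layers are fully active, so $x^{(\ell)}=\sigma(W^{(\ell)}x+b^{(\ell)})$, and the component belonging to $t$ vanishes. If $v_t$ is orthogonal to the other $M-1$ rows of $W^{(\ell)}$, then $x^{(\ell)}$, and hence $F$, is constant on such segments. On $R_{T+1}$, the map $F$ is affine, and we take $v_{T+1}$ orthogonal to the $Q-1<M$ gradients of the $F_i-F_1$, $i\geq2$. This proves the claim.

Let $t(k)$ be the least $t$ such that $h_t$ is not everywhere positive on $B_{\rho^k}(0)$. This is a nondecreasing function of $k$ with values in $\{1,\dots,T+1\}$. Hence $t(k)=t(k+1)$ for all but at most $T$ values of $k$. For such $k$, let $t=t(k)$. Then $h_1,\dots,h_{t-1}$ are positive on $B_{\rho^k}(0)$, and $h_t(x_*)\leq0$ for some $|x_*|\leq\rho^{k+1}$. Choose a unit vector $w$ with $\nabla h_t=-|\nabla h_t|\,w$. Then $\ip wx\geq\rho^{k+1}$ implies $h_t(x)\leq h_t(x_*)\leq0$. Thus the set \eqref{eq-cap} lies in $R_t$, and we take $v=v_t$.
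\end{proof}

\subsection{Candidates for the training inputs}
Let $K:=\lfloor\frac{N-Q}{2n}\rfloor$. A {\em site} is a pair $(k,s)$ with $0\leq k<K$ and $1\leq s\leq n$. There are at most $N/2$ sites. We set
\[
	D:=M2^N\,,\qquad A:=22N(N+1)^22^N\,,\qquad m:=2A(ND)^2\,,
\]
and
\[
	\eta:=\frac{\rho}{2M^2(2m)^M}\,,\qquad\epsilon:=\rho\eta\,.
\]
For each $s$, fix an orthonormal basis $g_{s,1},\dots,g_{s,M-1}$ of $H_s:=\nu_s^\perp$, and define points on a moment curve by
\[
	z_{s,a}:=p_s+\frac\rho{2M}\sum_{l=1}^{M-1}\Big(\frac am\Big)^lg_{s,l}
	\;\in\;H_s\cap B_{\rho/2}(p_s)\,,\qquad a=1,\dots,m\,.
\]
No affine hyperplane of $H_s$ passes within distance $\eta$ of $M$ of these points. Indeed, an affine function on $H_s$ with unit gradient becomes a polynomial in $a/m$ of degree at most $M-1$, whose nonconstant coefficients have Euclidean norm $\frac\rho{2M}$. If its modulus were at most $\eta$ at $M$ of the nodes, Lagrange interpolation would bound the sum of the moduli of its coefficients by $M\eta(2m)^{M-1}<\frac\rho{2M}$.

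The site $(k,s)$ has $m$ {\em candidates}, namely the pairs of points
\[
	x^\pm=\rho^k(z_{s,a}\pm\epsilon\nu_s)\,,\qquad a=1,\dots,m\,,
\]
where $x^+$ has label $i_s$ and $x^-$ has label $j_s$. They lie in $B_1(0)$, and by Lemma \ref{lm-system}(a), they are $\varphi$-separated with margin $\rho^K\epsilon$. A network {\em splits} a candidate if $G:=F_{i_s}-F_{j_s}$ satisfies $G(x^+)>0>G(x^-)$. If it does not, it misclassifies $x^+$ or $x^-$. We call a site {\em sparse} for a network if at most $D$ of its candidates are split.

\begin{lemma}\label{lm-sparse}
A network of width $M$ with $T\leq N$ has at least $r(K-T)$ sparse sites.
\end{lemma}

\begin{proof}
Let $k<K$ and $w,v$ be as in Lemma \ref{lm-scales}, and let $s$ be one of the $r$ indices given by Lemma \ref{lm-system}(b). It suffices to show that $(k,s)$ is sparse.

The ball $\rho^kB_\rho(p_s)$ lies in the set \eqref{eq-cap}. Hence $\widetilde G(y):=G(\rho^ky)$ is constant on segments parallel to $v$ in $B_\rho(p_s)$. The vector $u:=\nu_s-v/\ip v{\nu_s}$ lies in $H_s$ and has $|u|\leq1/\rho$, so that $|\epsilon u|\leq\eta$. For $z=z_{s,a}$, the points $z\pm\epsilon\nu_s$ and $z\pm\epsilon u$ all lie in $B_\rho(p_s)$, and therefore
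\[
	\widetilde G(z\pm\epsilon\nu_s)=\widetilde G(z\pm\epsilon u)\,.
\]
If the candidate is split, then $\widetilde G$ changes sign on the segment $[z-\epsilon u,z+\epsilon u]\subset H_s$.

The function $\widetilde G$ is continuous, and is pieced together from at most $2^T$ affine functions, one for each activation pattern. Follow the segment from its positive end to the first zero of $\widetilde G$. The affine function in force just before this zero is nonconstant on $H_s$, and vanishes there. So $z$ lies within distance $\eta$ of one of at most $2^T$ affine hyperplanes of $H_s$, which do not depend on $a$. It follows that at most $(M-1)2^T\leq D$ candidates are split.
\end{proof}

\subsection{Conclusion of the proof}
The following count is modeled on \cite{Si}. We use Warren's theorem \cite{Wa} in the form of \cite[Corollary 2.1]{GJ}: a family of $S\geq P$ real polynomials of degree at most $\Delta$ in $P$ variables attains at most $(8e\Delta S/P)^P$ sign vectors in $\{-,0,+\}^S$.

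Fix a depth $L$ with $P\leq N$, so that also $L,T\leq N$. The candidates consist of at most $Nm$ points. For each point and each of the $2^T$ activation patterns, compute the $T$ arguments of $\sigma$ and the value of $G$ with the pattern held fixed. These are polynomials of degree at most $L+1$ in the parameters. Their signs determine, layer by layer, the true activation pattern at each point, and then the sign of $G$. Hence, as the parameters vary, the set of split candidates takes at most
\[
	\big(8e(N+1)\cdot Nm\,2^N(N+1)\big)^P\leq(Am)^P
\]
values. This set determines which sites are sparse.

Now select one candidate at each site, uniformly and independently. For a fixed set of split candidates, the probability that the selected candidate is split at $2P$ or more sparse sites is at most $(ND/m)^{2P}$. The probability that this happens for some network of depth $L$ is thus at most
\[
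	(Am)^P\Big(\frac{ND}m\Big)^{2P}=2^{-P}\,.
\]
The sum of these bounds over $L$ is less than $1$. We may therefore fix a selection for which it happens for no network with $P\leq N$.

The selection provides $2nK$ inputs. We place the remaining $N-2nK\geq Q$ inputs near the points $e_j/2$, with label $j$ and at least one for each $j$. A generic choice makes the class means linearly independent. Since $K\leq N$ and $\log m=O(N)$, the margin is at least $e^{-CN}$.

By Lemma \ref{lm-sparse}, a network with $P\leq N$ misclassifies at least $r(K-T)-2P$ inputs. We have $rT\leq QLM\leq P$, and
\[
	rK\geq\frac r{2n}N-\frac Q2-Q\geq\frac r{2n}N-P\,.
\]
This proves the bound $cN-4P$ with $c=\frac r{2n}$, and for $P>N$ the bound is trivial. For $M=Q\geq28$ we obtain $c=\frac1{12}$, and only finitely many other cases have $M=Q$.
\qed

\section{Proof of Theorem \ref{thm-upper}}

We need two lemmas. The first turns an approximate label into zero cost, and restores full rank.

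\begin{lemma}\label{lm-readout}
Suppose that a network of width $d\geq Q$ and depth $L$, with arbitrary weights, computes a scalar function $g$ with $|g-j|\leq\frac13$ on $X_{0,j}$ for all $j$. Then $\CostN=0$ is attained at width $d$ and depth $L+3$, with weight matrices of full rank.
\end{lemma}

\begin{proof}
Let layer $L+1$ compute $z_j=\sigma(g-j+\frac12)$ for $j\leq Q$, and put $z_{Q+1}=0$. Define
\[
	\psi_j:=z_j-7z_{j+1}-\tfrac1{12}\,.
\]
On $X_{0,j}$, we have $z_j\geq\frac16$ and $z_{j+1}=0$. On $X_{0,i}$ with $i<j$, both vanish. On $X_{0,i}$ with $i>j$, we have $z_j=z_{j+1}+1$ and $z_{j+1}\geq\frac16$. Thus $\psi_j$ is positive on $X_{0,j}$ and negative on the other classes. Put $\psi_j=-1$ for $Q<j\leq d$, and let layer $L+2$ compute $\sigma(\psi)$.

These finitely many strict inequalities survive a small perturbation that gives $W_1,\dots,W_{L+2}$ full rank. Afterwards, $x^{(L+2)}\in\{se_j\,|\,s\geq s_0\}$ for $x\in X_{0,j}$, with some $s_0>0$. Let $u_d=(1,\dots,1)^T$. The layer $x^{(L+3)}=\sigma(u_d-x^{(L+2)}/s_0)$ sends all of $X_{0,j}$ to $u_d-e_j$. The terminal layer applies $Y$ to the first $Q$ components of $u_d-x^{(L+3)}$.
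\end{proof}

The second lemma uses a spare neuron to compute maxima, as in \cite{HS}.

\begin{lemma}\label{lm-spare}
Let $A_1,\dots,A_m\subset\R^d$ be finite sets, each carrying a label in $\{1,\dots,Q\}$, such that sets with different labels have disjoint convex hulls. Then a network of width $d+1$ and depth at most $m(m+1)$ computes a function $g$ with $|g-j|\leq\frac13$ on every set with label $j$.
\end{lemma}

\begin{proof}
After rescaling, all points lie in $B_{1/3}(0)$. We let $d$ neurons carry the current position $x$, using large biases so that $\sigma$ acts on them as the identity. In step $k=1,\dots,m$, let $j$ be the label of $A_k$. Take $h_1(x)=x_1-\frac12$, and for each $A_{k'}$ with a different label, an affine function that is negative on $A_k$ and positive on $A_{k'}$. This gives $h_1,\dots,h_q$ with $q\leq m$.

Using $\max\{a,h\}=h+\sigma(a-h)$, the remaining neuron computes $\mu:=\max\{0,h_1,\dots,h_q\}$ in $q$ layers. One more layer computes $\chi:=\sigma(1-\mu/\mu_0)$, where $\mu_0>0$ is below all positive values of $\mu$ at the current positions. Then $\chi=1$ where $\mu=0$, and $\chi=0$ at the other points. We replace $x$ by $x+j\chi e_1$, which is an affine operation.

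A point that has been moved has $x_1\geq\frac23$, and is never moved again. A point moved in step $k$ has label $j$, and after step $k$, every point of $A_k$ has been moved. So we may take for $g$ the final value of $x_1$.
\end{proof}

We also use the following one-neuron truncations, which appear in \cite{KMP}. For an affine function $h$ and a vector $v$ with $\ip{\nabla h}v\neq0$, let
\begin{equation}\label{eq-push}
	\pi_{h,v}(x):=x-\frac{\sigma(h(x))}{\ip{\nabla h}v}\,v\,.
\end{equation}
This map fixes $\{h\leq0\}$, and projects its complement along $v$ onto $\{h=0\}$. On any bounded set, it is a truncation map $\tau_{W,b}$. Indeed, let the first component of $Wx+b$ be $-h(x)$, and let the other rows of $W$ form a basis of $v^\perp$, with large biases.

\smallskip
\noindent$\bullet$ {\em Part} (i). Choose affine coordinates $(x',t)\in\R^{M-1}\times\R$ such that $t>0$ on $X_{0,1}$, $t<0$ on $X_{0,2}$, and $|t|\geq3$ on all inputs. Let $X^\pm$ be the set of inputs with $\pm t>0$. Each of these sets meets at most $Q-1$ classes, which are separated by at most $\binom{Q-1}{2}<M$ hyperplanes. Let $v^\pm\neq0$ be parallel to these hyperplanes. Then no line parallel to $v^\pm$ meets the convex hulls of two different classes of $X^\pm$. By compactness, this is an open condition on $v^\pm$, so we may assume that $v^\pm$ has a nonzero $t$-component.

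We apply three maps of the form \eqref{eq-push}. The first projects $X^-$ along $v^-$ onto $\{t=0\}$. The second projects $X^+$ along $v^+$ onto $\{t=2\}$. The third projects the image of $X^+$ along $(-\Lambda e_1,1)$ onto $\{t=1\}$, which translates its $x'$-coordinates by $\Lambda e_1$. We now drop $t$. For large $\Lambda$, the inputs form at most $2Q-2$ sets in $\R^{M-1}$, each with a single label, whose convex hulls are pairwise disjoint. Lemmas \ref{lm-spare} and \ref{lm-readout} give zero cost at width $M$ and depth at most $3+(2Q-2)(2Q-1)+3\leq4Q^2$.

\noindent$\bullet$ {\em Part} (ii). Apply Lemma \ref{lm-spare} to the $Q$ classes in $\R^M$, and then Lemma \ref{lm-readout}.

\noindent$\bullet$ {\em Part} (iii). By \cite[Theorem 3.1]{DDFHP}, every continuous piecewise linear function on $[0,1]$ with at most $N$ breakpoints is computed by a ReLU network of any given width $M\geq4$ and depth $O(1+N/M^2)$, with an absolute constant. Choose an affine map to $[0,1]$ that is injective on the set of inputs, interpolate the labels $j$ by such a function, and apply Lemma \ref{lm-readout}.
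\qed

\section{Proof of Theorem \ref{thm-margin}}

We sweep a convex surface across the inputs, pushing them ahead of it by maps of the form \eqref{eq-push}, while keeping each class inside $\Omega_j(\gamma)$. Once all inputs lie on the surface, one coordinate is free, and Lemma \ref{lm-spare} applies. The sweep takes a bounded number of steps, except near finitely many points, where it takes a bounded number per length scale.

We fix $\varphi$, and allow all constants to depend on it. Since $\Omega_j(\gamma)$ grows as $\gamma$ decreases, we may assume that $\gamma$ is small.

\subsection{Cuts and caps}
A set of pairs $\{i,j\}$ is {\em deficient} if its normals $\nu_{ij}$ do not span $\R^M$. For each deficient set, choose a nonzero vector orthogonal to its normals, and let $\cV$ be the finite set of these vectors. We choose their signs so that the open convex cone
\[
	\Xi:=\{\xi\in\R^M\,|\,\ip\xi v<0\ \text{ for all }v\in\cV\}
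\]
is nonempty. We call a convex set $U$ {\em good} if one of the following holds.
\begin{enumerate}
\item[(G1)] The pairs whose slab $\{|\varphi_{ij}|\leq\gamma\}$ meets $U$ form a deficient set.
\item[(G2)] The diameter of $U$ is less than $2\gamma$.
\end{enumerate}
Convex subsets of good sets are good. For good $U$, there is $v\in\cV$ such that for all $j$ and $s\in\R$,
\begin{equation}\label{eq-good}
	x\in U\cap\Omega_j(\gamma)\,,\ x+sv\in U\quad\Longrightarrow\quad x+sv\in\Omega_j(\gamma)\,.
\end{equation}
In case (G1), take the vector belonging to that deficient set. Each $\varphi_{ji}$ is then constant along $v$, or exceeds $\gamma$ on all of $U$. In case (G2), $U$ meets at most one $\Omega_j(\gamma)$, and we take the vector belonging to the $Q-1<M$ pairs that contain $j$.

A {\em cut} is an affine function $h$ with $\nabla h\in\Xi$. Applied to a closed convex set $K$, it has the {\em cap} $K\cap\{h\geq0\}$, and it leaves $K\cap\{h\leq0\}$. A {\em chain from $K$ into $K'$} is a finite sequence of cuts which, applied successively to $K$, leaves a subset of $K'$. Starting from a subset of $K$ only shrinks the caps, so chains with good caps can be concatenated.

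Suppose that $K$ is an intersection of half-spaces left by cuts. Then $K+sv\subset K$ for $s\geq0$ and $v\in\cV$. Hence, for any cut $h$, the map $\pi_{h,v}$ sends the cap into itself. If the cap is good, then \eqref{eq-good} provides $v\in\cV$ with
\begin{equation}\label{eq-safe}
	\pi_{h,v}\big(K\cap\Omega_j(\gamma)\big)\subset K\cap\{h\leq0\}\cap\Omega_j(\gamma)\qquad\text{for all }j\,.
\end{equation}
It thus remains to construct a short chain with good caps. We begin with a standard slicing argument from convexity.

\begin{lemma}\label{lm-shave}
Let $K$ be closed and convex. Let $\Phi:\R^M\to\R$ be strongly convex on bounded sets, with all subgradients in $\Xi$, and suppose that $Z:=K\cap\{\Phi\geq a\}$ is compact. For any $b>a$ and $\vartheta>0$, there is a chain from $K$ into $\{\Phi\leq b\}$ whose caps lie in $Z$ and have diameter at most $\vartheta$.
\end{lemma}

\begin{proof}
Fix $0<\kappa<b-a$. As long as the remaining set is not contained in $\{\Phi\leq b\}$, let $x$ maximize $\Phi$ on it, let $\xi$ be a subgradient at $x$, and apply the cut $h(y)=\ip\xi{y-x}+\kappa$. A point $y$ of the cap has $\Phi(y)\geq\Phi(x)-\kappa>a$, so $y\in Z$. By strong convexity,
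\[
	\Phi(x)\geq\Phi(y)\geq\Phi(x)-\kappa+c_Z|y-x|^2
\]
with a constant $c_Z>0$. Thus the cap has diameter at most $2\sqrt{\kappa/c_Z}$, which is at most $\vartheta$ for small $\kappa$. All later maximizers have distance at least $\kappa/|\xi|$ from $x$. Since $Z$ is compact and the subgradients are bounded on $Z$, the process stops.
\end{proof}

\subsection{Passing a vertex}
We call $p$ a {\em vertex} if the pairs with $\varphi_{ij}(p)=0$ do not form a deficient set. There are finitely many vertices. Away from them, all small caps satisfy (G1). The next lemma moves the surface past one of them. We write $\omega(y):=\sqrt{1+|y|^2}$. This function is strongly convex on bounded sets, and $|\nabla\omega|<1$.

\begin{lemma}\label{lm-vertex}
Let $\Phi:\R^M\to\R$ be differentiable and strictly convex, and let $\nabla\Phi(p)\in\Xi$. There are $\epsilon>0$ and a closed convex set $K_p$ with $p\notin K_p$, both independent of $\gamma$, such that for all small $\gamma$, there is a chain of $O(\log\frac1\gamma)$ cuts from $\{\Phi\leq\Phi(p)+\epsilon\}$ into $K_p$ whose caps are good and lie in $B_1(p)$.
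\end{lemma}

\begin{proof}
We may assume that $p=0$ and $\Phi(0)=0$. Let $\xi=\nabla\Phi(0)$, and let $J$ be the set of pairs with $\varphi_{ij}(0)=0$. Choose $r_0\in(0,1]$ such that $|\varphi_{ij}|>r_0$ on $B:=B_{r_0}(0)$ for all other pairs. We call $U$ {\em $\delta$-clear} if the pairs in $J$ whose slab $\{|\varphi_{ij}|\leq\delta\}$ meets $U$ form a deficient set. In this case, $\lambda U$ is $\lambda\delta$-clear for $\lambda>0$. For $\gamma\leq r_0$, every $\gamma$-clear convex subset of $B$ is good.

By strict convexity, there is $\kappa>0$ with $\Phi(y)\geq\ip\xi y+\kappa|y|$ for $|y|\geq r_0$. Fix $0<\beta<\kappa/8$ with $B_\beta(\xi)\subset\Xi$. For a finite net $\{w_k\}$ in the unit sphere, let
\[
	g_k(y):=\ip{\xi+\beta w_k}y\,,\qquad g:=\max_kg_k\,.
\]
If the net is fine enough, then
\begin{equation}\label{eq-g}
	\ip\xi y+\tfrac\beta2|y|\leq g(y)\leq\ip\xi y+\beta|y|\,.
\end{equation}
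Let $J_k$ be the set of pairs in $J$ for which $\varphi_{ij}$ vanishes at some nonzero point of the cone $\{g=g_k\}$. For a fine net, every $J_k$ is deficient. Indeed, each unit vector $y$ has a neighborhood that meets only those hyperplanes of $J$ which contain $y$, and their normals are orthogonal to $y$. By the Lebesgue number lemma, each Voronoi cell of a fine net lies in such a neighborhood.

\smallskip
\noindent{\em Step 1: One scale.} We claim that for any $a>b$, there is a compact set $Z\subset\{b-\frac12\leq g\leq a\}$ with the following property. For every $\vartheta>0$, there is a chain from $\{g\leq a\}$ into $\{g\leq b\}$, each of whose caps either lies in $Z$ and has diameter at most $\vartheta$, or lies in $\{g\geq b\}$ and is $1$-clear.

On $S_k:=\{g\leq a,\ g_k\geq b\}$, we have $0\leq g-g_k\leq a-b$. So if $y\in S_k$ tends to infinity, then $y/|y|$ accumulates only in $\{g=g_k\}$. Hence, for large $R$, the set $S_k\setminus B_R(0)$ meets the slab $\{|\varphi_{ij}|\leq1\}$ of a pair in $J$ only if this pair is in $J_k$. It is therefore $1$-clear. Now let
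\[
	\Psi(y):=g(y)+\eta\Big(\omega(y)+\frac4\beta\ip\xi y\Big)\,.
\]
By \eqref{eq-g}, the bracket is at most $1+4a/\beta-|y|$ on $\{g\leq a\}$. For small $\eta>0$, all subgradients of $\Psi$ lie in $\Xi$, and
\[
	\Psi\leq g+\tfrac18\ \text{ on }\{g\leq a\}\,,\qquad\Psi\geq g-\tfrac18\ \text{ on }B_R(0)\,.
\]
Moreover, $Z:=\{g\leq a,\ \Psi\geq b-\frac38\}$ is compact, and $g\geq b-\frac12$ on $Z$. Lemma \ref{lm-shave} gives a chain from $\{g\leq a\}$ into $\{\Psi\leq b-\frac14\}$ with caps of the first kind. The points of $B_R(0)$ that it leaves have $g<b$. We append all the cuts $g_k-b$. Their caps lie in $S_k\setminus B_R(0)$, and so are of the second kind. This proves the claim.

\smallskip
\noindent{\em Step 2: Rescaling.} Apply Step 1 with $(a,b)=(2,1)$ and with $(a,b)=(-1,-2)$. In both cases, $0\notin Z$, so each point of $Z$ has a neighborhood that is $\delta$-clear for some $\delta>0$. By compactness, we can fix $\vartheta>0$ and $\delta\in(0,1]$ such that all caps of both chains are $\delta$-clear. Let $\lambda_0:=\gamma/\delta$. Since $g$ is positively homogeneous, dilation by any $\lambda\geq\lambda_0$ gives chains with $\gamma$-clear caps from $\{g\leq2\lambda\}$ into $\{g\leq\lambda\}$, and from $\{g\leq-\lambda\}$ into $\{g\leq-2\lambda\}$.

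Next, apply Step 1 with $(a,b)=(1/\delta,-1/\delta)$ and $\vartheta=1$, and dilate by $\gamma$. This gives a chain from $\{g\leq\lambda_0\}$ into $\{g\leq-\lambda_0\}$ whose caps are $\gamma$-clear or have diameter at most $\gamma$. The lengths of these three chains do not depend on $\gamma$.

Let $\Lambda_0:=2\beta r_0$. For small $\gamma$, choose $n\geq0$ with $\Lambda:=2^n\lambda_0\in[\Lambda_0,2\Lambda_0)$. Concatenating $2n+1$ dilated chains along the levels
\[
	\Lambda,\ \Lambda/2,\ \dots,\ \lambda_0,\ -\lambda_0,\ \dots,\ -\Lambda/2,\ -\Lambda\,,
\]
we obtain a chain of $O(\log\frac1\gamma)$ cuts from $\{g\leq\Lambda\}$ into $K_p:=\{g\leq-\Lambda_0\}$. On all of its caps, $g\geq-\frac32\Lambda>-3\Lambda_0$.

\smallskip
\noindent{\em Step 3: Localization.} Let $\epsilon:=\beta r_0$, and suppose that $\Phi(y)\leq\epsilon$. If $y\in B$, then \eqref{eq-g} and convexity give $g(y)\leq\epsilon+\beta r_0=\Lambda_0$. If $y\notin B$, then
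\[
	g(y)\leq\epsilon-(\kappa-\beta)|y|\leq-6\beta r_0=-3\Lambda_0\,.
\]
Thus $\{\Phi\leq\epsilon\}\subset\{g\leq\Lambda\}$. When the chain is applied to $\{\Phi\leq\epsilon\}$, all of its caps lie in $B$, and are therefore good.
\end{proof}

\subsection{Conclusion of the proof}
Fix $\xi_0\in\Xi$ and $\alpha>0$ with $\xi_0+[-2\alpha,2\alpha]^M\subset\Xi$. Let
\[
	\Phi(x):=\ip{\xi_0}x+\alpha\,\omega(x)\,,\qquad
	K_0:=\Big\{x\,\Big|\,\ip{\xi_0}x+2\alpha\sum_i|x_i|\leq R_0\Big\}\,,
\]
where $R_0$ is so large that $B_1(0)\subset K_0$. The set $K_0$ is an intersection of half-spaces left by cuts, and the gradients of $\Phi$ lie in $\Xi$. On $K_0$, we have $\Phi(x)\leq R_0+\alpha-\alpha|x|$, so $K_0\cap\{\Phi\geq a\}$ is compact for every $a$.

If a compact set contains no vertex, then there is $\vartheta>0$ such that its convex subsets of diameter at most $\vartheta$ satisfy (G1) for all small $\gamma$. Lemma \ref{lm-shave} therefore yields the following.
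\begin{enumerate}
\item[(S)] If $K\subset K_0$ is closed and convex, and $K\cap\{\Phi\geq a\}$ contains no vertex, then for each $b>a$, there is a chain from $K$ into $\{\Phi\leq b\}$, independent of $\gamma$, whose caps are bounded, and good for all small $\gamma$.
\end{enumerate}

List the vertices as $p_1,\dots,p_q$ with $\Phi(p_1)\geq\dots\geq\Phi(p_q)$, where $q=0$ is allowed. Let $\epsilon_i$ and $K_{p_i}$ be given by Lemma \ref{lm-vertex}, and put $K_i:=K_{i-1}\cap K_{p_i}$. The set $K_{i-1}\cap\{\Phi\geq\Phi(p_i)+\epsilon_i/2\}$ contains no vertex. So (S) gives a chain from $K_{i-1}$ into $\{\Phi\leq\Phi(p_i)+\epsilon_i\}$, and Lemma \ref{lm-vertex} continues it into $K_i$. Altogether, we obtain a chain of $O(\log\frac1\gamma)$ cuts with good caps from $K_0$ into $K_q$. Its caps and $B_1(0)$ lie in a compact set $E$ independent of $\gamma$. Since $K_q$ contains no vertex, (S) provides a final chain $h_1,\dots,h_{n_0}$, independent of $\gamma$, from $K_q$ into $\{\Phi\leq\min_E\Phi-1\}$.

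For each cut in turn, we apply the map in \eqref{eq-safe} to the inputs. This takes $O(\log\frac1\gamma)$ layers of width $M$, and class $j$ stays in $\Omega_j(\gamma)$. Before the final chain, all inputs lie in $E$, and after it, none does. So each input is moved by the final chain, and ends on the hyperplane of the last cut that moved it. Consequently, all inputs end on the surface
\[
	\Sigma:=\{x\,|\,\max_{k\leq n_0}h_k(x)=0\}\,.
\]

Fix $v\in\cV$. The function $\max_kh_k$ is strictly decreasing along $v$, so a linear map $\R^M\to\R^{M-1}$ with kernel $\R v$ is injective on $\Sigma$. It maps the $n_0Q$ convex sets $\Sigma\cap\{h_k=0\}\cap\Omega_j(\gamma)$, which contain all inputs, to convex sets, and those with different $j$ have disjoint images. Lemma \ref{lm-spare} with $d=M-1$ and Lemma \ref{lm-readout} now complete the network with a number of layers independent of $\gamma$ and $N$.
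\qed

\end{document}
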